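# Bayesian Change-Point Quantiles Explore Optimally in Risk-Averse Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a switching bandit problem, an arm that is not being played can become the best one without the learner noticing. Strategies built on change-point detection handle this with forced exploration and restarts, and their guarantees require changes that are large and far apart. We show that none of this is needed. We prove that the credible intervals of the standard Bayesian Online Change-Point Detection (BOCPD) posterior are cumulatively valid over *all* rounds and cumulatively tight over the *observed* rounds, whatever rule decides when to observe. Optimism with respect to these intervals gives a deterministic index policy for all bounded loss distributions and all Lipschitz risk measures. With $A$ arms, horizon $T$ and a known bound $K_T$ on the number of change-points, its regret is $\tilde{\mathcal O}(\sqrt{A(K_T+1)T})$, even if the changes react to the learner. With per-arm bounds $K_T^a$, its regret is $\tilde{\mathcal O}(\sum_a\sqrt{(K_T^a+1)T})$, and we prove a matching lower bound. Thompson sampling from the same posterior is polynomially worse for every hazard rate. The intervals also track equilibria of switching tabular Markov games at rate $\sqrt T$, where test-based methods obtain $T^{3/4}$.

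## I. Introduction

Sequential decisions in finance or medicine depart from the classical multi-armed bandit (MAB) model in two ways. An action is judged by a risk measure, such as the conditional value-at-risk (CVaR), and the distributions of the outcomes change at unknown times. Alami, Mahfoud and Achab [1] treat both features together. They equip the Risk-LCB index [2] with a restarted version [3] of BOCPD [4], [5], and add uniform forced exploration to catch switches of individual arms. Their bound has order $K_T\log T/\Delta_{\min}^2+\sqrt{AK_TT}$, where $\Delta_{\min}$ is the smallest risk gap. It assumes Bernoulli arms, a minimal size for every change, and enough samples between changes. They leave open how to handle other distributions, how to choose the Bayesian hyperparameters, and how to explore adaptively.

Some renewed exploration is unavoidable, because a policy with logarithmic regret in stationary environments can miss a change for a very long time [6]. Detection-based methods therefore supplement their index with forced exploration [7]–[9]. For the mean, the gap-free rate $\sqrt{AK_TT}$ is attained by exponential weights [10], and without knowledge of $K_T$ by randomly scheduled replays or subroutines [11]–[14]. Adapting to $K_T$ is impossible when the changes react to the learner [15]. Refinements for arms grouped into classes are studied in [16]. Policies that act directly on the change-point posterior go back to Mellor and Shapiro [17]. Their regret analysis is listed as an open problem in [18], and a recent Bayesian method again resorts to forced exploration [19].

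We show that a quantile of the unmodified BOCPD posterior already explores at the optimal rate. To our knowledge, this is the first minimax guarantee for a purely optimistic index in general switching bandits. Several ingredients come from earlier work. Posterior quantiles as indices are the Bayes-UCB idea [20]. Sampling only when the posterior probability of a change is large appears in data-efficient detection [21], for one change between two known laws. Optimistic distribution functions were used for CVaR bandits in [22]. The new ingredient is Theorem 1.

**Notations.** We assume $T\ge16$ and $2\le A\le T$, and set $\ell=\log T$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. The indicator of an event $E$ is $\mathbb I\{E\}$, the point mass at $c$ is $\delta_c$, and $S_\nu(x)=\nu((x,1])$. A Bernoulli mean $p$ is represented by its angle $\psi(p)=\arcsin\sqrt p\in\Theta=[0,\pi/2]$. The uniform probability $\lambda$ on $\Theta$ corresponds to the Jeffreys prior $\mathrm{Beta}(1/2,1/2)$. The Bernoulli Kullback–Leibler divergence is $\mathrm{kl}(p,q)$, and $b_p(1)=p$, $b_p(0)=1-p$.

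**Key Contributions.**

- We bound the cumulative miscoverage and the cumulative size of BOCPD credible intervals under an arbitrary sampling rule (Theorem 1).
- We derive a risk-averse index policy with near-optimal regret. It uses no forced exploration or restart, and needs no assumption on gaps, change sizes or spacing (Theorem 2).
- We determine, up to logarithms, the minimax regret under per-arm switches and the price of each arm's exploration rate (Theorem 3).
- We show that posterior sampling cannot replace the quantile (Theorem 4), and we obtain the optimal dependence on $K_T$ and $T$ for tracking equilibria (Theorem 5).

## II. A Review of Switching Bandits and Risk Measures

### A. Piecewise-Stationary Bandits

**Switching-Bandit Problem.** Before round $t$, the environment chooses loss distributions $\nu_{1,t},\dots,\nu_{A,t}$ on $[0,1]$. The learner selects an arm $A_t$ from its past observations, possibly at random, and observes a fresh draw $X_t\sim\nu_{A_t,t}$. The environment is *oblivious* if all distributions are fixed in advance. It is *reactive* if they may depend on the past and on its own randomness. Our upper bounds hold for reactive environments.

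**Per-Arm Switches.** Let $K_T^a$ be the number of rounds at which the distribution of arm $a$ changes. Let $K_T$ be the number of rounds at which at least one distribution changes.

### B. Risk-Aware Regret

Given a risk measure $\rho$, let $a_t^\star$ be the smallest minimizer of $a\mapsto\rho(\nu_{a,t})$. The $\rho$-regret is
$$
\mathcal R_T^\rho=\mathbb E\sum_{t=1}^T\big[\rho(\nu_{A_t,t})-\rho(\nu_{a_t^\star,t})\big].
$$

**Assumption 1.** For all distributions $\nu,\nu'$ on $[0,1]$,
$$
|\rho(\nu)-\rho(\nu')|\le L\int_0^1\big|\psi(S_\nu(x))-\psi(S_{\nu'}(x))\big|\,dx .
$$

Since $|p-q|\le|\psi(p)-\psi(q)|$, this is weaker than the Wasserstein-Lipschitz condition used in [1], [2].

**Example 1.** The mean-variance risk $\mathrm{mean}(\nu)+\gamma\,\mathrm{var}(\nu)$, with $\gamma\ge0$, satisfies Assumption 1 with $L=1+4\gamma$.

**Example 2.** A distortion risk is $\rho(\nu)=\int_0^1g(S_\nu(x))\,dx$ with $g$ nondecreasing. It satisfies Assumption 1 when $\theta\mapsto g(\sin^2\theta)$ is $L$-Lipschitz. The choice $g(s)=\min(s/\alpha,1)$ gives $\mathrm{CVaR}_\alpha$ with $L=2/\sqrt\alpha$, whereas its Wasserstein constant is $1/\alpha$.

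## III. A Credible-Interval Approach to Modeling Non-Stationarity

We first study a single binary stream that is observed only part of the time.

**Sampling Model.** Let $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\mathcal G_2\subset\cdots$ be a filtration. The mean $p_t$ is $\mathcal F_{t-1}$-measurable, and the decision to observe, $O_t\in\{0,1\}$, is $\mathcal G_t$-measurable. If $O_t=1$, an $\mathcal F_t$-measurable bit $Z_t$ is revealed, whose law given $\mathcal G_t$ is Bernoulli$(p_t)$. Nothing else is assumed about $O_t$.

**The BOCPD Posterior.** Fix a hazard rate $h\in(0,1/2]$. Start from $\Pi_1=\lambda$ and set
$$
\Pi_t^+(d\theta)\propto b_{\sin^2\theta}(Z_t)^{O_t}\,\Pi_t(d\theta),
\qquad
\Pi_{t+1}=(1-h)\Pi_t^++h\lambda. \tag{1}
$$
This is the exact posterior under the prior that redraws the parameter from $\lambda$ with probability $h$ at every round, observed or not. We never assume that the environment follows this prior.

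For $\beta\in[1/T,1/4]$, take $h=\beta^2$. Let $I_t=[q_t^-,q_t^+]$ be the interval between the $\beta$-quantile and the $(1-\beta)$-quantile of $\Pi_t$. We measure its two kinds of error by
$$
\mathrm{miss}_t=\min_{\theta\in I_t}|\theta-\psi(p_t)|,
\qquad
\mathrm{reach}_t=\max_{\theta\in I_t}|\theta-\psi(p_t)| .
$$

A *stationary stretch* is a pair of random times $1\le\sigma\le\tau\le T+1$ such that $\{\sigma\le t\}$ and $\{\tau\le t\}$ belong to $\mathcal F_{t-1}$, and $p_t$ is constant for $\sigma\le t<\tau$. We write $\mathbb E_\sigma$ for the expectation given $\mathcal F_{\sigma-1}$, and set
$$
n=\mathbb E_\sigma[\tau-\sigma],\qquad N=\mathbb E_\sigma\sum_{\sigma\le t<\tau}O_t .
$$

**Theorem 1 (Cumulative validity and tightness).** *For every sampling rule and every stationary stretch,*
$$
\mathbb E_\sigma\sum_{\sigma\le t<\tau}\mathrm{miss}_t\lesssim\frac{\ell^3}{\beta}+\ell^2\beta n, \tag{2}
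$$
$$
\mathbb E_\sigma\sum_{\sigma\le t<\tau}O_t\,\mathrm{reach}_t\lesssim\sqrt{\ell N}+\ell\beta n. \tag{3}
$$
*In particular, if $p_t$ changes at most $k<T$ times and $\beta=\min\{1/4,\sqrt{(k+1)/T}\}$, then*
$$
\mathbb E\sum_{t=1}^T\big(\mathrm{miss}_t+O_t\,\mathrm{reach}_t\big)\lesssim\ell^3\sqrt{(k+1)T}. \tag{4}
$$

**Choice of These Intervals.** Three features make Theorem 1 suitable for optimistic algorithms.

- *Validity without observation.* The sum in (2) includes the unobserved rounds. It therefore controls an optimal arm that the learner is neglecting.
- *Tightness under observation.* Up to the term $\ell\beta n$, the bound (3) is that of a stationary confidence interval.
- *No condition on the past.* Both bounds hold whatever the posterior is at time $\sigma$. A missed change does not affect the guarantee for later stretches.

## IV. A Non-Stationary Risk-Aware Index Policy

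### A. BOCPD-Risk-LCB

We reduce general losses to binary streams by thresholding. For each arm $a$ and each $x\in[0,1]$, run (1) with
$$
O_t=\mathbb I\{A_t=a\},\qquad Z_t=\mathbb I\{X_t>x\},\qquad\beta=\beta_a .
$$
This stream has mean $S_{\nu_{a,t}}(x)$. Call its interval $I_{a,t}(x)$, and define
$$
\mathrm{Index}_a(t)=\inf_\nu\Big\{\rho(\nu)+L\int_0^1\mathrm{dist}\big(\psi(S_\nu(x)),I_{a,t}(x)\big)\,dx\Big\}. \tag{5}
$$
For the risks of Example 2, one may use instead the closed form
$$
\mathrm{Index}_a(t)=\int_0^1g\big(\sin^2q^-_{a,t}(x)\big)\,dx. \tag{6}
$$

> **Algorithm 1: BOCPD-Risk-LCB**
>
> **Require:** rates $\beta_1,\dots,\beta_A\in[1/T,1/4]$.
>
> **Initialize** every posterior to $\lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Play $A_t\in\arg\min_a\mathrm{Index}_a(t)$ and observe $X_t$.
> 2. Update the posteriors of all arms by (1), with $h=\beta_a^2$ for arm $a$.

After $j$ pulls, an arm has at most $j+1$ distinct posteriors, each a mixture of at most $j+1$ Beta laws. Hence (6) is a finite sum. For Bernoulli losses and the mean, the algorithm plays the arm whose BOCPD posterior has the lowest $\beta_a$-quantile.

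### B. Near-Optimal Regret Bound

Let $M_a$ be the number of maximal stationary intervals of arm $a$ that contain a round with $a_t^\star=a$.

**Theorem 2 (Regret for arbitrary rates).** *Under Assumption 1, in every reactive environment, Algorithm 1 satisfies*
$$
\mathcal R_T^\rho\lesssim L\Bigg[\sqrt{\ell T\sum_a\mathbb E[K_T^a+1]}+\ell^2T\sum_a\beta_a+\ell^3\sum_a\frac{\mathbb E[M_a]}{\beta_a}\Bigg].
$$
*Moreover, $M_a\le K_T^a+1$ and $\sum_aM_a\le K_T+1$.*

**Corollary 1 (Finite-time regret bounds).** *Let $k,k_1,\dots,k_A<T$, and truncate the rates below at $1/4$.*

1. *If $K_T\le k$, the common rate $\beta_a=\sqrt{(k+1)/(AT)}$ gives $\mathcal R_T^\rho\lesssim L\ell^3\sqrt{A(k+1)T}$.*
2. *If $K_T^a\le k_a$ for all $a$, then any admissible rates give*
$$
\mathcal R_T^\rho\lesssim L\ell^3\sum_a\Big(\beta_aT+\frac{k_a+1}{\beta_a}\Big). \tag{7}
$$
*The choice $\beta_a=\sqrt{(k_a+1)/T}$ gives $\mathcal R_T^\rho\lesssim L\ell^3\sum_a\sqrt{(k_a+1)T}$.*

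### C. Exploration & Choice of $\beta$

**1) Global Switch Case.** Part 1 allows any number of arms to change at each change-point. For the mean, it matches the classical lower bound [10], [11] up to logarithms. For $\mathrm{CVaR}_\alpha$ it reads $\tilde{\mathcal O}(\sqrt{A(k+1)T/\alpha})$. The factor $\alpha^{-1/2}$ is already necessary without changes [23].

**2) Local Switch Case.** In part 2, the hazard rate $(k_a+1)/T$ is the frequency of switches of arm $a$, and the quantile level is its square root. By Cauchy–Schwarz, the resulting bound is at most of order $\sqrt{AT\sum_a(k_a+1)}$, up to the factor $L\ell^3$. It is smaller by as much as $\sqrt A$ when a few arms carry most of the switches. The next theorem shows that this bound is optimal, and that no policy escapes the trade-off in (7).

**Theorem 3 (Lower bounds).** *Suppose that $\rho(\delta_c)=c$ and $\rho(\nu)\ge\mathrm{mean}(\nu)$, as holds for the mean, mean-variance and CVaR. Fix any policy, possibly randomized.*

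1. *For all integers $k_1,\dots,k_A\ge2$, there is an oblivious environment with $K_T^a\le k_a$ in which*
$$
\mathcal R_T^\rho\gtrsim\min\Big\{T,\sum_a\sqrt{k_aT}\Big\}.
$$
2. *There are numbers $\beta_2,\dots,\beta_A\in[1/T,1]$ with the following two properties. In some stationary environment, $\mathcal R_T^\rho\ge\frac14\sum_{a\ge2}(\beta_aT-1)$. For every $U\subset\{2,\dots,A\}$ and all integers $k_a\ge2$, $a\in U$, there is a reactive environment in which only the arms of $U$ change, $K_T^a\le k_a$, and*
$$
\mathcal R_T^\rho\gtrsim\min\Big\{T,\sum_{a\in U}\frac{k_a}{\beta_a}\Big\}.
$$

### D. Proof Sketch

The following intuition is not used in the proofs. Parameters at distance about $D$ from the truth have prior mass about $D$, so they receive posterior mass $hD$ per round. They move the quantile once they hold mass $\beta$, and about $D^{-2}$ observations remove that mass. An arm with gap $D$ is therefore sampled at rate $(hD/\beta)D^{-2}=\beta/D$. This costs $\beta$ per round and reveals a change of size $D$ after regret $1/\beta$, at every scale $D$ simultaneously.

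**Step 1: Prediction.** The posterior mean has small cumulative prediction error (Lemma 1).

**Step 2: Tightness.** The same holds for the posterior conditioned on an interval $J$, at rounds where $J$ has mass at least $u$. The potential is $\log(u+\Pi_t(J))$ (Lemmas 2 and 3).

**Step 3: Validity.** For a neighborhood $G$ of the truth, observations can lower $\log\Pi_t(G)$ only slightly in expectation. The hazard raises it quickly whenever $\Pi_t(G)$ is small, so this happens rarely (Lemma 4).

### E. Detailed Proofs

#### 1) Preliminaries

Define the Hellinger distance by $d(p,q)^2=\sum_z\big(\sqrt{b_p(z)}-\sqrt{b_q(z)}\big)^2$. Then $d(p,q)=2\sin(|\psi(p)-\psi(q)|/2)$. It is increasing in $|\psi(p)-\psi(q)|$ and is at least half of that quantity. We use two standard facts. The first is [24, Lemma 5]:
$$
d(p,q)^2\le\mathrm{kl}(p,q)\le\Big(2+\log\frac1{\min(q,1-q)}\Big)d(p,q)^2 . \tag{8}
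$$
The second is the Krichevsky–Trofimov bound [25]: the maximal Bernoulli likelihood of a binary word of length $j\ge1$ is at most $2\sqrt j$ times its average likelihood under $\lambda$.

Fix a stationary stretch with mean $p$ and angle $\phi=\psi(p)$. Until the end of the proof of (3), sums over $t$ run over $\sigma\le t<\tau$. Lemmas 1–3 hold for every $h\in(0,1/2]$. For an $\mathcal F_{\sigma-1}$-measurable interval $J\subset\Theta$ of positive length, put
$$
P_t=\int_\Theta\sin^2\theta\,\Pi_t(d\theta),
\qquad
P_t^J=\frac1{\Pi_t(J)}\int_J\sin^2\theta\,\Pi_t(d\theta).
$$
The angle $\psi(P_t^J)$ lies in $J$. When $O_t=1$, Bayes' rule gives
$$
\Pi_t^+(J)=\Pi_t(J)\,\frac{b_{P_t^J}(Z_t)}{b_{P_t}(Z_t)}. \tag{9}
$$
Finally, set $\Lambda=\log(2\sqrt T/h)+2hn$. When $\sigma=1$, one may instead take $\Lambda=\log(2\sqrt T)+2hn$ in Lemmas 1–3.

#### 2) Four lemmas on the posterior

The first lemma is the usual fixed-share argument [26].

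**Lemma 1.** $\mathbb E_\sigma\sum_tO_t\,\mathrm{kl}(p,P_t)\le\Lambda$.

*Proof.* Let $f_t$ be the continuous density of $\Pi_t$ with respect to $\lambda$. We have $f_1=1$ and $f_t\ge h$. For $t\le T+1$, $\Pi_t$ is a mixture of posteriors of $\lambda$ given at most $T$ bits, so $f_t\le2\sqrt T$. By (1) and $\log(1-h)\ge-2h$,
$$
\log f_{t+1}(\phi)-\log f_t(\phi)\ge O_t\log\frac{b_p(Z_t)}{b_{P_t}(Z_t)}-2h .
$$
Given $\mathcal G_t$, the first term on the right has mean $O_t\,\mathrm{kl}(p,P_t)$. Sum over the stretch, using $\{\sigma\le t<\tau\}\in\mathcal G_t$. ∎

**Lemma 2.** *For every $u\in(0,1]$,*
$$
\mathbb E_\sigma\sum_tO_t\,\mathbb I\{\Pi_t(J)\ge u\}\,d(p,P_t^J)^2\lesssim\Lambda+\log\frac2u+\frac{hn\lambda(J)}u .
$$

*Proof.* Write $w_t=\Pi_t(J)$ and $w_t^+=\Pi_t^+(J)$, and let
$$
Q_t=\frac{uP_t+w_tP_t^J}{u+w_t}.
$$
If $O_t=1$, then (9) gives $u+w_t^+=(u+w_t)\,b_{Q_t}(Z_t)/b_{P_t}(Z_t)$. Also $w_{t+1}\le w_t^++h\lambda(J)$. Hence
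$$
\mathbb E\Big[\log\frac{u+w_{t+1}}{u+w_t}\,\Big|\,\mathcal G_t\Big]\le O_t\big(\mathrm{kl}(p,P_t)-\mathrm{kl}(p,Q_t)\big)+\frac{h\lambda(J)}u .
$$
The potential $\log(u+w_t)$ stays in $[\log u,\log2]$. Summing and using Lemma 1 gives
$$
\mathbb E_\sigma\sum_tO_t\,\mathrm{kl}(p,Q_t)\le\Lambda+\log\frac2u+\frac{hn\lambda(J)}u. \tag{10}
$$

If $w_t\ge u$, then $Q_t=P_t+s(P_t^J-P_t)$ with $s\in[1/2,1]$. For $x,y>0$ and $v=x+s(y-x)$,
$$
|\sqrt v-\sqrt x|=\frac{s|y-x|}{\sqrt v+\sqrt x}\ge\frac{|y-x|}{4(\sqrt x+\sqrt y)}=\frac14|\sqrt y-\sqrt x| .
$$
Applying this to both outcomes gives $d(P_t,P_t^J)\le4d(P_t,Q_t)$. By the triangle inequality,
$$
d(p,P_t^J)\le5d(p,P_t)+4d(p,Q_t).
$$
Square this inequality and apply (8), Lemma 1 and (10). ∎

**Lemma 3.** *For every $D>0$ and $u\in(0,1]$,*
$$
\mathbb E_\sigma\sum_tO_t\,\mathbb I\big\{\Pi_t(|\theta-\phi|\ge D)\ge u\big\}\lesssim\frac{\Lambda+\log(2/u)}{D^2}+\frac{hn}{uD}.
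$$

*Proof.* For $j\ge0$, let
$$
J_j^\pm=\{\theta\in\Theta:\ 2^jD\le\pm(\theta-\phi)<2^{j+1}D\},\qquad u_j=u\,2^{-j/2}/8 .
$$
Discard the intervals of length zero. Since $2\sum_ju_j<u$, the event in the statement implies $\Pi_t(J_j^\pm)\ge u_j$ for some $j$ and some sign. For $J=J_j^\pm$ we have $d(p,P_t^J)\ge2^{j-1}D$ and $\lambda(J)\le2^jD$. By Lemma 2, the left side is at most a constant times
$$
\sum_{j\ge0}\frac1{4^jD^2}\Big(\Lambda+\log\frac2u+j+\frac{2^{3j/2}hnD}u\Big).
$$
The series converge and give the claim. ∎

**Lemma 4.** *Suppose that $h\ge T^{-2}$ and $1/T\le D\le\pi/2$. Let $G=\Theta\cap[\phi-D,\phi+D]$. Then*
$$
\mathbb E_\sigma\sum_t\frac1{\Pi_t(G)}\lesssim\frac{\ell\Lambda}{hD}.
$$

*Proof.* The set $\Theta$ consists of $G$ and at most two other intervals. At every round, one of these sets, say $J$, has mass at least $1/3$. If $J\ne G$, then
$$
|\psi(P_t^G)-\phi|\le D\le|\psi(P_t^J)-\phi| .
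$$
In all cases, therefore, $d(p,P_t^G)\le d(p,P_t^J)$. Applying Lemma 2 with $u=1/3$ to each of the sets gives
$$
\mathbb E_\sigma\sum_tO_t\,d(p,P_t^G)^2\lesssim\Lambda .
$$
The interval $G$ has length at least $D$, and $\Pi_t\ge h\lambda$. Hence $P_t^G\ge h\int_G\sin^2\theta\,\lambda(d\theta)\gtrsim hD^3\ge T^{-5}$, and likewise for $1-P_t^G$. By (8),
$$
\mathbb E_\sigma\sum_tO_t\,\mathrm{kl}(p,P_t^G)\lesssim\ell\Lambda. \tag{11}
$$

Now put $w_t=\Pi_t(G)$ and $w_t^+=\Pi_t^+(G)$. By (9),
$$
\mathbb E\big[\log(w_t^+/w_t)\,\big|\,\mathcal G_t\big]=O_t\big(\mathrm{kl}(p,P_t)-\mathrm{kl}(p,P_t^G)\big)\ge-O_t\,\mathrm{kl}(p,P_t^G).
$$
Since $(1-h)w_t^+=w_{t+1}-h\lambda(G)$, we also have
$$
\log\frac{w_{t+1}}{w_t^+}=\log(1-h)-\log\Big(1-\frac{h\lambda(G)}{w_{t+1}}\Big)\ge-2h+\frac{h\lambda(G)}{w_{t+1}} .
$$
Add the last two inequalities and sum over the stretch. Using $h\lambda(G)\le w_t\le1$ and (11), we obtain
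$$
\mathbb E_\sigma\sum_t\frac{h\lambda(G)}{w_{t+1}}\lesssim\log\frac1{h\lambda(G)}+hn+\ell\Lambda\lesssim\ell\Lambda .
$$
Replacing $w_{t+1}$ by $w_t$ increases the sum by at most $h\lambda(G)/w_\sigma\le1$. Finally, $\lambda(G)\ge2D/\pi$. ∎

#### 3) Proof of Theorem 1

Here $h=\beta^2\ge T^{-2}$, so $\ell\lesssim\Lambda\lesssim\ell+\beta^2n$.

If $\mathrm{miss}_t>D$, the interval $G$ of Lemma 4 lies entirely on one side of $I_t$, so $\Pi_t(G)\le\beta$. Thus $\mathbb I\{\mathrm{miss}_t>D\}\le\beta/\Pi_t(G)$. Integrating over $D$ and using Lemma 4,
$$
\mathbb E_\sigma\sum_t\mathrm{miss}_t\lesssim1+\int_{1/T}^{\pi/2}\frac{\ell\Lambda}{\beta D}\,dD\lesssim\frac{\ell^2\Lambda}\beta .
$$
This proves (2).

If $\mathrm{reach}_t>D$, then $q_t^+>\phi+D$ or $q_t^-<\phi-D$. In both cases $\Pi_t(|\theta-\phi|\ge D)\ge\beta$. Lemma 3 with $u=\beta$ gives
$$
\mathbb E_\sigma\sum_tO_t\,\mathrm{reach}_t\lesssim\int_0^{\pi/2}\min\Big\{N,\frac\Lambda{D^2}+\frac{\beta n}D\Big\}\,dD\lesssim\sqrt{\Lambda N}+\ell\beta n .
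$$
For the last step, when $N>0$, split the integral at $\sqrt{\Lambda/N}\ge T^{-1/2}$. Since $N\le n$, we have $\sqrt{\Lambda N}\lesssim\sqrt{\ell N}+\beta n$. This proves (3).

To obtain (4), sum (2) and (3) over the at most $k+1$ maximal stretches and apply Cauchy–Schwarz. ∎

#### 4) Proofs of Theorem 2 and Corollary 1

We first show that
$$
\rho(\nu_{a,t})-L\int_0^1\mathrm{reach}_{a,t}(x)\,dx\ \le\ \mathrm{Index}_a(t)\ \le\ \rho(\nu_{a,t})+L\int_0^1\mathrm{miss}_{a,t}(x)\,dx. \tag{12}
$$
For the index (5), the upper bound follows by taking $\nu=\nu_{a,t}$. The lower bound follows from Assumption 1 and the inequality
$$
|\theta-\psi(S_{\nu_{a,t}}(x))|\le\mathrm{dist}(\theta,I_{a,t}(x))+\mathrm{reach}_{a,t}(x),\qquad\theta\in\Theta .
$$
For the index (6), note that $-\mathrm{reach}_t\le q_t^--\psi(p_t)\le\mathrm{miss}_t$ for every stream, and that $g(\sin^2\theta)$ is nondecreasing and $L$-Lipschitz.

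Since $A_t$ minimizes the index, (12) and Fubini's theorem give
$$
\mathcal R_T^\rho\le L\int_0^1\mathbb E\sum_{t=1}^T\big[\mathrm{reach}_{A_t,t}(x)+\mathrm{miss}_{a_t^\star,t}(x)\big]\,dx .
$$
We bound the integrand for a fixed $x$.

Apply (3) to each of the $K_T^a+1$ maximal stationary intervals of each arm. Their lengths sum to $T$ for each arm, and their numbers of pulls sum to $T$ over all arms. By the tower property and Cauchy–Schwarz,
$$
\mathbb E\sum_{t=1}^T\mathrm{reach}_{A_t,t}(x)\lesssim\sqrt{\ell T\sum_a\mathbb E[K_T^a+1]}+\ell T\sum_a\beta_a .
$$

Next, in each interval counted by $M_a$, consider the part that begins at the first round with $a_t^\star=a$. This is a stationary stretch, because $a_t^\star$ is determined before round $t$. These stretches cover all rounds with $a_t^\star=a$. By (2),
$$
\mathbb E\sum_{t=1}^T\mathrm{miss}_{a_t^\star,t}(x)\lesssim\sum_a\Big(\frac{\ell^3\,\mathbb E[M_a]}{\beta_a}+\ell^2\beta_aT\Big).
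$$
This proves the regret bound. Clearly $M_a\le K_T^a+1$. Each of the stretches just used begins at round 1 or at a change-point, and no two begin at the same round. Hence $\sum_aM_a\le K_T+1$.

Part 1 of the corollary follows by substitution, using $K_T^a\le k$. For part 2, use
$$
\sqrt{T\sum_a(k_a+1)}\le\sum_a\sqrt{T(k_a+1)}\le\sum_a\Big(\beta_aT+\frac{k_a+1}{\beta_a}\Big).
$$
In both parts, truncation changes a rate by a factor of at most 4. ∎

#### 5) Proof of Theorem 3

*Part 1.* Relabel the arms so that $k_1$ is smallest, and give arm 1 the constant loss $1/2$. For $a\ge2$, let $j_a=\lfloor k_a/2\rfloor$ and cut time into blocks of length $n_a=\lceil\sqrt{T/j_a}\rceil$. Mark each block independently with probability $1/(4n_a)$. Arm $a$ has loss 0 on its first $j_a$ marked blocks and loss 1 elsewhere. It therefore changes at most $k_a$ times. All distributions are point masses, so risks equal losses.

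When the learner first pulls arm $a$ in a block, the mark of that block is independent of its past. The expected total excess over $1/2$ of its pulls of $a$ in that block is then at least
$$
\frac34\cdot\frac12-\frac1{4n_a}\cdot\frac{n_a}2>0 .
$$
Its expected total loss is thus at least $T/2$.

The expected number of marks before any given block is at most $T/(4n_a^2)\le j_a/4$. By Markov's inequality, arm $a$ has loss 0 at any given round with probability at least $3/(16n_a)$. These events are independent across arms. The regret, averaged over the marks, is therefore at least
$$
\frac T2\Big(1-\exp\Big(-\sum_{a\ge2}\frac3{16n_a}\Big)\Big)\gtrsim\min\Big\{T,\sum_{a\ge2}\sqrt{k_aT}\Big\}.
$$
The last sum is at least half of the sum over all arms. Some realization of the marks attains the bound.

*Part 2.* In the stationary environment, arm 1 has constant loss $1/4$ and the other arms are Bernoulli$(1/2)$. Define $\beta_aT$ as the larger of 1 and the expected number of pulls of arm $a$. Every gap is at least $1/4$, which gives the first property.

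Realize each arm $a\ge2$ by a tape of independent fair bits, one bit being read at each pull. For $a\in U$, split the beginning of the tape into $B_a=\lceil2\beta_aT/(k_a-1)\rceil$ groups of $k_a-1$ consecutive positions. Choose one group uniformly, independently of everything else. While the next unread position lies in the chosen group, let the distribution of arm $a$ be the point mass at the next bit. At all other times let it be Bernoulli$(1/2)$. This is a reactive environment with $K_T^a\le k_a$. The learner's trajectory is exactly the same as in the stationary environment.

Fix a round $t$. Let $\xi_a$ indicate that the next position of arm $a$ lies in one of its $B_a$ groups. Markov's inequality gives $\mathbb E\xi_a\ge1/2$. Given the learner's past and $A_t$, the arms $a\in U$ have distribution $\delta_0$ independently, with probabilities $c_a\xi_a$, where
$$
c_a=\frac1{2B_a}\gtrsim\min\Big\{1,\frac{k_a}{\beta_aT}\Big\}.
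$$
If $A_t\ge2$, its risk is at least $1/2$ with conditional probability at least $1/2$, so the conditional regret is at least $1/8$. If $A_t=1$, the conditional regret is at least $\frac14\big(1-\exp(-\sum_{a\in U}c_a\xi_a)\big)$. For nonempty $U$, both are at least a constant times
$$
\min\Big\{1,\sum_{a\in U}c_a\xi_a\Big\}\ge\frac{\sum_{a\in U}c_a\xi_a}{\sum_{a\in U}c_a}\,\min\Big\{1,\sum_{a\in U}c_a\Big\}.
$$
Take expectations and sum over $t$. ∎

## V. Comparison with Baselines

We compare the credible intervals analytically with two other sources of exploration, posterior sampling and scheduled tests.

### A. Sampling from the Same Posterior

Per-arm change-point Thompson sampling, in the style of [17], draws independent angles $\theta_a\sim\Pi_{a,t}$ from (1). It plays the arm whose sampled Bernoulli distribution has the smallest risk.

**Theorem 4.** *Consider two Bernoulli arms and $\rho=\mathrm{mean}+2\,\mathrm{var}$. For all large enough $T$ and every $h\in(0,1/2]$, there is an oblivious environment with $K_T\le2$ in which change-point Thompson sampling has regret $\gtrsim T^{4/7}/\ell$. If $h\le2/T$, the bound improves to $T^{2/3}/\ell$.*

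On the same class, Algorithm 1 with $h=3/(2T)$ has regret $\lesssim\ell^3\sqrt T$.

*Proof.* The risk at angle $\theta$ is $1+r(\theta)$, where $r(\theta)=\cos^2\theta\,\sin(2\theta-\pi/2)$. The function $r$ is negative below $\pi/4$ and nonnegative above it. Moreover, $|r(\theta)|\ge|\theta-\pi/4|/3$ when $|\theta-\pi/4|\le0.3$.

Arm 1 will always have loss 1, and hence risk 1. Its posterior density is nondecreasing in $\theta$. Thus $\Pi_{1,t}$ gives every interval ending at $\pi/2$ at least its prior mass. Let $N_2$ be the expected number of pulls of arm 2.

*Case $h\ge T^{-6/7}$.* Let arm 2 be Bernoulli$(3/4)$, so that its gap is $1/8$, and put $s=\lceil h^{-1/2}\rceil$. If arm 2 was not played in the last $s$ rounds, then $\Pi_{2,t}\ge(1-(1-h)^s)\lambda\ge\frac12\sqrt h\,\lambda$. The event $\theta_2<\pi/4\le\theta_1$ then has probability at least $\sqrt h/8$, and on it arm 2 is played. Hence
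$$
N_2\ge\frac{\sqrt h}8(T-sN_2).
$$
It follows that $N_2\ge\sqrt h\,T/10\ge T^{4/7}/10$.

*Case $h<T^{-6/7}$.* Put $\eta=\max(h,1/T)$ and $D=\eta^{1/3}/10$. First give arm 2 the constant angle $\phi=\pi/4+2D$. Lemmas 1–3 apply to both arms with $\sigma=1$ and $\Lambda\lesssim\ell\eta T\lesssim\ell D^3T$. Define
$$
w_t=\Pi_{2,t}(|\theta-\phi|\ge D),\qquad v_t=\Pi_{1,t}(\cos^2\theta\ge D/3).
$$
If neither draw falls in these sets, then $r(\theta_1)<D/3\le r(\theta_2)$, and arm 1 is played.

By Lemma 3 with $u=D$, the expected number of pulls of arm 2 at rounds with $w_t\ge D$ is $\lesssim\ell DT$. At the other rounds, arm 2 is played with probability at most $D+v_t$, and arm 1 with probability at least $(1-D)(1-v_t)\gtrsim\sqrt D$. Markov's inequality gives $v_t\le3(1-P_{1,t})/D\le3\,\mathrm{kl}(1,P_{1,t})/D$. By Lemma 1,
$$
\mathbb E\sum_{t=1}^T\mathbb I\{w_t<D\}\,v_t\lesssim D^{-1/2}\,\mathbb E\sum_{t=1}^T\mathbb I\{A_t=1\}\,v_t\lesssim\Lambda D^{-3/2}\lesssim\ell DT .
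$$
Altogether, $N_2\le C_0\ell DT$ for a universal constant $C_0$.

Let $W=\lfloor c/(\ell D^3)\rfloor$ with a small universal constant $c$, so that $1\le W\le T$ for large $T$. Some window of length $W$ contains at most $2C_0\ell DW$ expected pulls of arm 2. This number is at most $2C_0c/D^2$, and it is at most $W/4$ for large $T$.

Now change the angle of arm 2 to $\pi/4-2D$ on that window. Each pull there contributes $\mathcal O(D^2)$ to the divergence from the original law of the history to the new one. For small $c$ this divergence is at most $1/8$, so the total variation distance is at most $1/4$. In the new environment, arm 1 is therefore played at least $W/2$ times in the window in expectation, and each such pull costs at least $2D/3$. The regret is at least $DW/3\gtrsim\eta^{-2/3}/\ell$, which gives both claims. ∎

### B. Scheduled Tests in Switching Games

In a game, testing whether a small deviation has become profitable can cost a constant per round. Jiang et al. [27] identify this as an obstacle to replay-based methods, and obtain equilibrium regret $\tilde{\mathcal O}(K_T^{1/4}T^{3/4})$. Theorem 1 avoids the obstacle because it requires no tests.

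Consider an episodic Markov game with $m$ players, finite state set $\mathcal S$, finite joint action set $\mathcal A$, $H$ steps and a fixed initial state. Rewards lie in $\{0,1\}$; rewards in $[0,1]$ can be rounded at random. The game may change reactively between episodes, at most $k<T$ times. In episode $t$, a central learner chooses a product policy $\mu^t$ and observes one trajectory. Let $\mathrm{Gap}_t$ be the largest gain in expected return that one player can obtain by deviating from $\mu^t$ in the current game.

**Theorem 5.** *Given $k$, there is an algorithm with*
$$
\mathbb E\sum_{t=1}^T\mathrm{Gap}_t\lesssim H^2|\mathcal S||\mathcal A|(|\mathcal S|+m)\,\ell^3\sqrt{(k+1)T}.
$$

The dependence on $k$ and $T$ is optimal up to logarithms, since bandits are a special case. In exchange for its slower rate, the method of [27] does not need $k$ and avoids the size of the joint action set.

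*Proof.* We use optimistic Nash value iteration [28]. Attach $m+|\mathcal S|$ binary streams to each triple $e=(j,s,\mathbf a)$ of a step, a state and a joint action. These streams are the players' rewards and the indicators of the next state, and they are observed when the episode visits $e$. Choose $\beta$ as in (4).

Let $\bar R_i(e)$ and $\bar P(y|e)$ be the upper endpoints $\sin^2q_t^+$ of these streams, and let $R_i(e)$ and $P(y|e)$ be their current true means. Starting from $\bar V_{i,H+1}=0$, define backwards
$$
\bar Q_i(e)=\min\Big\{H-j+1,\ \bar R_i(e)+\sum_y\bar P(y|e)\bar V_{i,j+1}(y)\Big\}.
$$
Let $\mu^t_j(s)$ be a Nash equilibrium of the stage game $(\bar Q_i(j,s,\cdot))_i$, and let $\bar V_{i,j}(s)$ be its payoffs.

Write $\mathrm{miss}_t(e)$ and $\mathrm{reach}_t(e)$ for the sums over the streams of $e$. The residual
$$
\varepsilon_i(e)=\bar Q_i(e)-R_i(e)-\sum_yP(y|e)\bar V_{i,j+1}(y)
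$$
satisfies $-H\,\mathrm{miss}_t(e)\le\varepsilon_i(e)\le H\,\mathrm{reach}_t(e)$. The truncation does not affect the lower bound, because $\bar V_{i,j+1}\le H-j$.

For any policy $\mu$ with true value $V_i(\mu)$, telescoping along its trajectory gives
$$
\bar V_{i,1}(s_1)-V_i(\mu)=\mathbb E_\mu\sum_{j=1}^H\big[\bar V_{i,j}(s_j)-\bar Q_i(e_j)+\varepsilon_i(e_j)\big].
$$
The difference $\bar V_{i,j}(s_j)-\bar Q_i(e_j)$ has mean zero under $\mu^t$. It has nonnegative mean under any deviation by player $i$. Subtracting the two identities yields
$$
\mathrm{Gap}_t\le H\sum_e\big[\mathrm{miss}_t(e)+\mathbb P_{\mu^t}(e\text{ is visited})\,\mathrm{reach}_t(e)\big].
$$
Sum over $t$ and apply (4) to each of the $H|\mathcal S||\mathcal A|(|\mathcal S|+m)$ streams. ∎

## VI. Limitations & Future Work

**Tuning of the Hazard Rate.** Corollary 1 uses bounds on the numbers of changes. In reactive environments this is unavoidable, by [15] and Theorem 3. In oblivious environments, randomized methods adapt to $K_T$ [11]–[14]. We do not know whether a randomized hazard or quantile level gives Algorithm 1 the same property.

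**Logarithms and Constants.** The bounds hold in expectation, and we have not optimized the factor $\ell^3$. We also do not claim that the exponent $4/7$ in Theorem 4 is sharp.

**Arms' Distributions and Computation.** We assume bounded losses, and the exact posteriors grow with the number of pulls. Extending Theorem 1 to pruned posteriors and heavy-tailed losses remains open, as does an empirical evaluation.
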